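# Stochastic Adwords with Large Budgets: The Sharp Constant for Many Slots, and a Separation of Known from Unknown Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adwords problem with i.i.d. queries, budget to bid ratio $k$, and at most $d$ ads per query, measured against the optimum in hindsight. For fixed $d$ the best competitive ratio is known to be $1-\Theta(1/\sqrt{k})$, whether or not the distribution is given. We ask for the constant. For a known distribution and any fixed $d$, we give a polynomial time algorithm with ratio $1-(c^*+\varepsilon)/\sqrt{k}$ for all large $k$, however many advertisers there are. Here $c^*=\rho/\sqrt{2\pi}=0.1890\ldots$, where $\rho\in(0,\frac12)$ solves $1-2\rho=e^{-2(1+\rho)}$. This is less than half the constant $1/\sqrt{2\pi}$ of Devanur, Sivan and Azar. For horizons much longer than $k$, we show that an optimal constant $c_d$ exists, that $c_d\to c^*$ as $d\to\infty$, and that $0.164<c_1\le c^*$. In the same regime, not knowing the distribution makes the constant strictly larger for every $d$, including the classical case $d=1$. For large $d$ it then exceeds $0.207$.

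## 1. INTRODUCTION

A search engine receives queries one at a time and must decide at once which advertisers to show on each. A shown advertiser pays its bid until its budget runs out. This is the adwords problem of Mehta et al. [2005]. Suppose that the queries are independent draws from one distribution and that every budget is at least $k$ times the advertiser's largest bid. How much revenue is lost by deciding online?

Devanur, Sivan and Azar [2012] gave an algorithm with competitive ratio $1-1/\sqrt{2\pi k}$ that needs only one number per advertiser about the distribution. They also showed that a loss of order $1/\sqrt{k}$ is unavoidable even when the whole distribution is known. This leaves two questions. What is the best possible loss? And does knowing the distribution reduce it?

Their analysis cannot answer either question. It compares the algorithm with the *distribution instance*, in which every query occurs exactly its expected number of times. Against that benchmark, $1/\sqrt{2\pi k}$ is already lost with one advertiser and no decisions to make. This loss comes from random demand, and the hindsight optimum suffers it too. To isolate the cost of being online, we must follow both the algorithm and the hindsight optimum to within $o(1/\sqrt{k})$, with errors that do not grow with the number of advertisers.

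We do this for pages with at most $d$ ad slots, for any fixed $d$. Table I summarizes the outcome.

*Table I. The constant $c$ in the ratio $1-c/\sqrt{k}$, as $k\to\infty$ and the number of queries grows faster than $k$.*

| Information | Slots | Constant |
|---|---|---|
| Optimal consumptions [Devanur et al. 2012] | $d=1$ | at most $0.399$ |
| Known distribution | $d=1$ | between $0.164$ and $0.1891$ |
| Known distribution | $d\to\infty$ | exactly $c^*=0.1890\ldots$ |
| Unknown distribution | every $d\ge1$ | strictly above the constant for known distributions |
| Unknown distribution | large $d$ | above $0.207$ |

The results have limits. They are asymptotic in $k$, and our algorithm needs the full distribution. For a single slot we locate the constant in an interval but do not determine it. For unknown distributions we prove only impossibility results.

### 1.1. Related Work

Ratios tending to 1 under stochastic arrivals go back to Devanur and Hayes [2009] and were improved by Devanur et al. [2019]. Alaei et al. [2012] obtained $1-O(1/\sqrt{k})$ for known distributions. Kesselheim et al. [2014] obtained the same order in random order, for any fixed $d$ and with no distributional information. Multiple slots were considered by Mehta et al. [2005] and Buchbinder et al. [2007].

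In revenue management, re-solving a linear program gives smaller, even bounded, regret when the distribution is *fixed* and the budgets and horizon grow [Reiman and Wang 2008; Bumpensanti and Wang 2020; Vera and Banerjee 2021]. Those bounds depend on the distribution, so they do not give a competitive ratio.

The closest result is at the other end of the range of $k$. For unweighted matching with unit capacities, Dütting et al. [2026] showed that the optimal ratio with a known distribution is $1-e/e^e$, and that it is strictly smaller with an unknown one. We know of no earlier sharp constant against the hindsight optimum, and no such separation, for adwords with large budgets.

We borrow three tools. Martingale prices in lower bounds are a form of information relaxation duality [Brown et al. 2010]. Laplace noise as a guard against overfitting comes from differential privacy [Dwork et al. 2006, 2015]. Our central limit argument is the Slepian–Stein interpolation, as used by Chernozhukov et al. [2013].

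### 1.2. The Algorithm

Fix an optimal rule for the distribution instance and let time run from 0 to 1. The amount that this rule would spend deviates from its mean like a Brownian motion $W_t$, with one coordinate per advertiser. The hindsight optimum sees $W_1$ and reallocates queries to compensate for it.

At time $t$, our algorithm invents a noise vector $y_t$ *with the same law as $W_1$* and acts as the hindsight optimum would act for $y_t$. Its actions are then, on average, as good as those of the hindsight optimum. It pays only for the uncompensated noise $W_1-\int_0^1 y_t\,dt$.

The obvious choice of $y_t$ is $W_t$ plus a simulated future. This leaves noise with $1/\sqrt3\approx0.577$ times the original standard deviation. It is better to simulate nothing and to exaggerate the past:

$$y_t=\frac{\int_0^t g\,dW}{\big(\int_0^t g^2\big)^{1/2}}.$$

For a suitable increasing $g$, the factor drops to $\rho\approx0.474$. The same $g$ defines a price martingale which shows that, with many slots, no algorithm does better.

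## 2. PRELIMINARIES AND MAIN RESULTS

### 2.1. Adwords problem

There are $n$ advertisers with budgets $B_i>0$, and $m$ queries drawn independently from a finitely supported distribution $D$. A query $q$ has bids $0\le b_{iq}\le B_i/k$ and a number of slots $d_q\le d$. The algorithm picks at most $d_q$ distinct advertisers. The resulting *spend vector* equals $b_{iq}$ on the picked advertisers and zero elsewhere. Let $A_q$ be the set of possible spend vectors. A total spend $x$ earns

$$f(x)=\sum_i\min(x_i,B_i)=\min_{p\in[0,1]^n}\big[p\cdot x+(1-p)\cdot B\big].$$

We use this formula on all of $\mathbb R^n$. The function $f$ is concave, and $f(z+u)\ge f(z)-\sum_i u_i^-$. In particular it is 1-Lipschitz in $\ell_1$.

Let OPT be the best revenue in hindsight, allowing fractional assignments. The competitive ratio on an instance is $\mathbb E\,\mathrm{ALG}/\mathbb E\,\mathrm{OPT}$. Let $\mathrm{CR}^{\rm kn}_d(k,m)$ be the best ratio that can be guaranteed over all $n$, $B$ and $D$ when $D$ is given. Let $\mathrm{CR}^{\rm un}_d(k,m)$ be the same when $D$ is not given. Limits of these quantities are taken as **$k\to\infty$ and $m/k\to\infty$**.

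### 2.2. Distribution instance

A *rule* $\pi$ maps each query $q$ to a random element of $A_q$. Its *mean* is $m\,\mathbb E\,\pi(q)$. The set $\mathcal X$ of all means is a down-closed polytope in $\mathbb R^n_{\ge0}$. Define

$$V(y)=\max_{x\in\mathcal X}f(x+y),\qquad L=V(0).$$

Thus $L$ is the value of the distribution instance, and $V$ is concave and 1-Lipschitz. Fix a rule $a^*$ whose mean $C$ satisfies $C\le B$ and $\|C\|_1=L$.

For $p\in[0,1]^n$ let $h(p)=\max_{x\in\mathcal X}p\cdot x$, and put

$$H(p)=[h(p)-p\cdot C]+(1-p)\cdot(B-C).$$

Both terms are nonnegative. By the minimax theorem,

$$V(y)=L+\min_p\,[H(p)+p\cdot y].$$

Let $p(y)$ be the lexicographically first minimizer. Since $\min H=0$, comparison with a minimizer of $H$ gives

$$H(p(y))\le\|y\|_1.\tag{1}$$

### 2.3. Results

Let $\rho=0.473765\ldots$ be the root of $1-2\rho=e^{-2(1+\rho)}$ in $(0,\frac12)$, and let $c^*=\rho/\sqrt{2\pi}$.

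**Theorem 2.1.** *For every $d$ and $\varepsilon>0$ there are a number $k_0$ and a randomized polynomial time algorithm that, given $D$, has competitive ratio at least $1-(c^*+\varepsilon)/\sqrt k$ whenever $k\ge k_0$. The number $k_0$ depends only on $d$ and $\varepsilon$.*

**Theorem 2.2.** *For every $d$ the limit $c_d=\lim\sqrt k\,(1-\mathrm{CR}^{\rm kn}_d(k,m))$ exists. Moreover,*

$$0.164<c_1\le c_2\le\cdots,\qquad \lim_{d\to\infty}c_d=c^*.$$

**Theorem 2.3.** *Let $u_d=\liminf\sqrt k\,(1-\mathrm{CR}^{\rm un}_d(k,m))$. Then $u_d>c_d$ for every $d\ge1$, and $u_d>0.207$ for all sufficiently large $d$.*

*Remark 2.4.* Our lower bounds on the loss use integral offline assignments, so they also hold against the integral optimum. The bounds of Theorem 2.3 also hold in the random order model, since an i.i.d. sequence is in random order given its multiset of queries.

*Organization.* Section 3 proves Theorem 2.1. Section 4 shows that the constant $c_d$ is the value of a Gaussian problem. Section 5 gives the hard instances for Theorem 2.2, and Section 6 proves Theorem 2.3.

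## 3. KNOWN DISTRIBUTIONS

Fix a number $T$ of time blocks. Given vectors $\Delta_1,\dots,\Delta_T$ revealed in order, a *plan* chooses $x_j\in\mathcal X$ from $\Delta_1,\dots,\Delta_{j-1}$ and private coins. Write $\bar x=\frac1T\sum_jx_j$. The plan's *value* is $\mathbb E f(\bar x+\sum_j\Delta_j)$. We first find a good plan for hypothetical Gaussian noise. We then show that plans can be carried out on actual queries.

### 3.1. A plan for Gaussian noise

Put $\lambda=1/(2\rho)-1$, so that $\ln(1+1/\lambda)=2(1+\rho)$. Define $s$ and $g$ by

$$t=\int_0^{s(t)}\frac{u\,du}{2(u+\lambda)^2},\qquad g(t)=2(s(t)+\lambda).$$

At upper limit 1 the integral equals $\frac12[\ln(1+1/\lambda)-2\rho]=1$. So $s$ maps $[0,1]$ onto itself. Substituting $dt=s\,ds/(2(s+\lambda)^2)$ gives

$$s(t)^2=\int_0^tg^2,\qquad \int_t^1\frac1s=\frac1{g(t)}-\rho,\qquad \int_0^1g=1-2\lambda(1+\rho).\tag{2}$$

Since $s=g/2-\lambda$, it follows that

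$$\int_0^1g-\int_0^1s=\tfrac12-\lambda\rho=\rho.\tag{3}$$

Let $s_j=s(j/T)$ and $g_j=\sqrt{T(s_j^2-s_{j-1}^2)}$. The *amplifying plan* sets

$$y_1=0,\qquad y_j=\frac1{s_{j-1}}\sum_{l<j}g_l\Delta_l\quad(j\ge2),$$

and chooses $x_j\in\mathcal X$ to maximize $f(x_j+y_j)$. By concavity, for any $\Delta_1,\dots,\Delta_T$,

$$f\Big(\bar x+\sum_j\Delta_j\Big)\ge\frac1T\sum_jV(y_j)-\sum_iR_i^-,\qquad R=\sum_j\Delta_j-\frac1T\sum_jy_j.\tag{4}$$

**Lemma 3.1.** *Let the $\Delta_j$ be independent $\mathcal N(0,\Sigma/T)$ vectors, and let $G\sim\mathcal N(0,\Sigma)$. The right side of (4) has expectation at least*

$$\mathbb EV(G)-\frac{\rho_T}{\sqrt{2\pi}}\sum_i\sqrt{\Sigma_{ii}},$$

*where $\rho_T$ depends only on $T$ and tends to $\rho$.*

*Proof.* For $j\ge2$, $y_j$ has the law of $G$. Also $V(0)\ge\mathbb EV(G)$ by concavity. Next, $R=\sum_l\alpha_l\Delta_l$ with

$$\alpha_l=1-\frac{g_l}T\sum_{j=l}^{T-1}\frac1{s_j}.$$

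So $R\sim\mathcal N(0,\rho_T^2\Sigma)$ with $\rho_T^2=\frac1T\sum_l\alpha_l^2$, and $\mathbb ER_i^-=\rho_T\sqrt{\Sigma_{ii}/(2\pi)}$. The $\alpha_l$ are uniformly bounded, because $1/s$ is decreasing and integrable. By (2), $\alpha_l\to\rho g(t)$ when $l/T\to t$. Hence $\rho_T^2\to\rho^2\int_0^1 g^2=\rho^2$. ∎

### 3.2. Estimates that do not depend on the number of advertisers

If $m\le k$, no budget can be exceeded and the greedy algorithm is optimal. So assume $m>k$, and assume $L>0$. In the rest of this section $d$ and $T$ are fixed and $k\to\infty$. **All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $n,m,B,D$.** Put

$$\Lambda=\frac L{\sqrt k},\qquad \eta=k^{-1/8},\qquad S=\{i:C_i\ge(1-\eta)B_i\},\qquad \|y\|_B^2=\sum_i\frac{y_i^2}{B_i}.$$

Note that $L/(\eta^2k)=o(\Lambda)$. Write $y_S$ for $y$ with the coordinates outside $S$ set to zero. We have $\sum_{i\in S}B_i\le L/(1-\eta)\le2L$, and so $\|y_S\|_1\le\sqrt{2L}\,\|y\|_B$.

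We use three elementary estimates. First, let $y$ be the centered total spend, on $N\le m$ queries, of a rule with mean $x$. Since bids are at most $B_i/k$,

$$\mathbb E\|y\|_B^2\le\frac Nm\cdot\frac{\|x\|_1}k.\tag{5}$$

Second, $\sum_{i\notin S}(1-p_i)B_i\le H(p)/\eta$. Cauchy–Schwarz then gives, for all $p$ and $y$,

$$\Big|\sum_{i\notin S}(1-p_i)y_i\Big|\le\eta H(p)+\frac{\|y\|_B^2}{\eta^2}.\tag{6}$$

Third, for fixed $z\ge0$ and random $u$ with mean zero,

$$\mathbb Ef(z+u)\ge f(z)-\sqrt{2f(z)\,\mathbb E\|u\|_B^2}-\mathbb E\|u\|_B^2.\tag{7}$$

Indeed, a coordinate with $z_i\le B_i/2$ loses at most $\mathbb E(u_i-B_i/2)^+\le\mathbb Eu_i^2/B_i$. Each other coordinate loses at most $\mathbb E|u_i|$, and the budgets of these coordinates sum to at most $2f(z)$.

Let $\Sigma=m\,\mathrm{Cov}(a^*(q)_S)$ and $G\sim\mathcal N(0,\Sigma)$. Then $\sum_i\sqrt{\Sigma_{ii}}\le\Lambda/(1-\eta)$. Put $r_i=\eta B_i/\sqrt k$ for $i\in S$, so that $\sum_{i\in S}r_i=o(\Lambda)$.

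**Lemma 3.2.** *A sum of $N\le m$ independent copies of $(a^*(q)-C/m)_S$ can be coupled with a centered Gaussian of the same covariance, at expected $\ell_1$ distance $o(\Lambda)$.*

*Proof.* By Kantorovich–Rubinstein duality, it suffices to compare the expectations of a 1-Lipschitz function $F$ on $\mathbb R^S$. Convolve $F$ with independent Gaussians of standard deviations $r_i$. This changes $F$ by $o(\Lambda)$. Put one derivative on $F$ and two on the Gaussian density. The smoothed function then satisfies

$$|D^3F[u,v,v]|\le2\|u\|_1\sum_iv_i^2/r_i^2.$$

Every possible summand $v$ has $\sum_iv_i^2/r_i^2\le4d/(\eta^2k)$.

Call the summands $u_1,\dots,u_N$, let $u'$ be one more independent copy, and let $G'$ be an independent Gaussian with the covariance of $\sum_t u_t$. Put $W_\tau=\sqrt\tau\sum_tu_t+\sqrt{1-\tau}\,G'$. Gaussian integration by parts gives

$$\frac d{d\tau}\mathbb EF(W_\tau)=\frac12\sum_t\mathbb E\Big[\tau^{-1/2}DF(W_\tau)[u_t]-D^2F(W_\tau)[u',u']\Big].$$

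Expand the $t$-th term around $W_\tau-\sqrt\tau u_t$, which is independent of $u_t$ and $u'$. The first order term has mean zero, and the second order terms cancel. The remainder is $O(\mathbb E\|u_t\|_1/(\eta^2k))$. Since $N\,\mathbb E\|u_1\|_1\le2L$, the total is $o(\Lambda)$. ∎

Let $Z$ be supported on $S$, with independent Laplace coordinates of scales $r_i$. Then $\mathbb E\|Z\|_1=o(\Lambda)$. For any $y$, the price vector $P=p(y+Z)$ satisfies

$$L+H(P)+P\cdot y=V(y+Z)-P\cdot Z\le V(y)+2\|Z\|_1.\tag{8}$$

The noise $Z$ keeps $P$ from depending much on any single query.

**Lemma 3.3.** *Let $\zeta_1,\dots,\zeta_N,\zeta'$ be i.i.d. and independent of $Z$. Let $\psi(\zeta)$ be supported on $S$, with $\sum_i|\psi_i(\zeta)|/B_i=O(1/k)$ for all $\zeta$. Put $P=p(Z+\sum_t\psi(\zeta_t))$. There is $\beta=o(1)$ such that, for every function $\varphi\ge0$ and every $t$,*

$$e^{-\beta}\,\mathbb E\varphi(P,\zeta')\le\mathbb E\varphi(P,\zeta_t)\le e^{\beta}\,\mathbb E\varphi(P,\zeta').$$

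*Proof.* Condition on all the $\zeta$'s. Replacing $\zeta_t$ by $\zeta'$ in the definition of $P$ shifts the argument of $p$. The shift changes the density of that argument by a factor of at most $e^\beta$, with $\beta=O(1/(\eta\sqrt k))$. After the replacement, the pair $(P,\zeta_t)$ has the law that $(P,\zeta')$ had before. ∎

We apply this with $\zeta_t$ consisting of the query $q_t$ and the coins that the rules use on it. The first application bounds the hindsight optimum.

**Lemma 3.4.** $L-O(\Lambda)\le\mathbb E\,\mathrm{OPT}\le\mathbb EV(G)+o(\Lambda)$.

*Proof.* Let $Y=\sum_{t\le m}a^*(q_t)-C$. The first inequality follows from $\mathrm{OPT}\ge f(C+Y)$, (5) and (7).

For the second, let $P=p(Y_S+Z)$. By (1) and (5), $\mathbb EH(P)=O(\Lambda)$. Put

$$\varphi(p,\zeta)=\max_{a\in A_q}p\cdot a-p\cdot a^*(q)\ge0,$$

so that $m\,\mathbb E\varphi(p,\zeta')=h(p)-p\cdot C$ for fixed $p$. The dual formula for $f$ gives

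$$\mathrm{OPT}\le(1-P)\cdot B+P\cdot(C+Y)+\sum_t\varphi(P,\zeta_t).$$

By Lemma 3.3,

$$\mathbb E\,\mathrm{OPT}\le L+\mathbb E[e^\beta H(P)+P\cdot Y].$$

Since $\mathbb EY=0$, (6) shows that the coordinates outside $S$ contribute $o(\Lambda)$ to $\mathbb E[P\cdot Y]$. Now (8) gives $\mathbb E\,\mathrm{OPT}\le\mathbb EV(Y_S)+o(\Lambda)$, and Lemma 3.2 finishes the proof. ∎

A plan may differ from $a^*$ on a constant fraction of the queries, and this creates new noise of full size. The next lemma shows that if the rule is nearly optimal, its new noise can be compensated almost for free.

**Lemma 3.5.** *Let $\pi$ be a rule with mean $x$, where $\|x\|_1=O(L)$. Let $\Gamma\ge0$ satisfy $p\cdot(C-x)\le TH(p)+\Gamma$ for all $p$. Let $e$ be the centered sum of $\pi(q_t)-a^*(q_t)_S$ over $N\le m$ queries. Then, for $0<M=O(1)$,*

$$\mathbb EV(Me)\ge L-o(1)\,(\Lambda+\Gamma).$$

*Proof.* By concavity, at the cost of doubling $M$, we may treat $e_S$ and $e-e_S$ separately. If $u$ vanishes on $S$, then

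$$V(u)\ge f(C+u)\ge L+\sum_iu_i-\|u\|_B^2/\eta.$$

Together with (5), this handles $u=M(e-e_S)$.

For $e_S$, let $\delta_t=\pi(q_t)-a^*(q_t)$, and let $\tilde e$ be the centered sum of the $\delta_t$. Then $\tilde e_S=e_S$. Take $P=p(Me_S+Z)$. Again $\mathbb EH(P)=O(\Lambda)$. By (8) and then (6),

$$\mathbb EV(Me_S)\ge L+M\,\mathbb E[P\cdot\tilde e]-o(\Lambda).$$

Apply Lemma 3.3 to the positive and negative parts of $p\cdot\delta$. With $\delta'$ an independent copy of $\delta_1$, this gives

$$|\mathbb E[P\cdot\tilde e]|\le(e^\beta-1)\,m\,\mathbb E|P\cdot\delta'|.$$

For fixed $p$ we have $(p\cdot\delta')^+\le\varphi(p,\zeta')$, with $\varphi$ as in Lemma 3.4. Therefore

$$m\,\mathbb E|p\cdot\delta'|=2m\,\mathbb E(p\cdot\delta')^++p\cdot(C-x)\le(T+2)H(p)+\Gamma.$$

Substituting $p=P$ and taking expectations proves the lemma. ∎

### 3.3. The actual algorithm

To *cap* $x\in\mathcal X$ at $\alpha B$, where $\alpha\ge1$, is to replace it by the coordinatewise minimum of $x$ and $\alpha B$. The capped vector lies in $\mathcal X$. Its $\ell_1$ norm is at most $\alpha L$, because dividing it by $\alpha$ gives a point of $\mathcal X$ below $B$.

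> **ALGORITHM 1: Carrying out a plan**
>
> **Input:** $B$, $m$, $k$, $D$, $T$ and a plan.
>
> 1. Set $N=\lfloor m/(T+1)\rfloor$, $\theta=TN/m$ and $\bar\theta=1-\theta$.
> 2. For $j=1,\dots,T$:
>    - Get $x_j$ from the plan and cap it at $2TB$.
>    - Serve the next $N$ queries by a rule $\pi_j$ with mean $x_j$.
>    - On these queries also draw $a^*(q_t)$, without using it. Give the plan $\Delta_j=\theta^{-1/2}\sum_t(a^*(q_t)-C/m)_S$.
> 3. Let $e=(\text{spend so far})-\theta\bar x-\sqrt\theta\sum_j\Delta_j$, where $\bar x$ is the average of the capped $x_j$.
> 4. Choose $x_{T+1}\in\mathcal X$ to maximize $f(x_{T+1}+e/\bar\theta)$, and cap it at $2B$. Serve the remaining queries by a rule with this mean.

The recorded vectors $\Delta_j$ are i.i.d. with covariance $\Sigma/T$, and they do not depend on the plan. For large $k$ we have $1/(T+1)\le\bar\theta\le2/T$.

**Lemma 3.6.** *Suppose that the plan has value $\mathrm{Val}\ge L-O(\Lambda)$ on the recorded $\Delta_j$. Then*

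$$\mathbb E\,\mathrm{ALG}\ge\mathrm{Val}-7\Lambda/\sqrt T-o(\Lambda).$$

*Proof.* Write $Y=\sum_j\Delta_j$. By (5), $\mathbb E\|Y\|_B^2\le L/k$ and $\mathbb E\|Y\|_1\le2\Lambda$. If a cap in Step 2 affects coordinate $i$, then $\bar x_i\ge2B_i$ after capping. That coordinate of $f(\bar x+Y)$ then loses at most $Y_i^2/B_i$. So the caps reduce Val by $o(\Lambda)$, and from now on Val refers to the capped plan. By Jensen's inequality, $\mathrm{Val}\le L$.

*The rules are nearly optimal.* Fix $j$ and $p$. For $l\ne j$ use $p\cdot x_l\le h(p)$ to get

$$f(\bar x)\le p\cdot\bar x+(1-p)\cdot B\le L+\tfrac1T\,p\cdot(x_j-C)+H(p).$$

Hence $\Gamma_j=\max_p[p\cdot(C-x_j)-TH(p)]^+$ is at most $T(L-f(\bar x))$. Since $\mathbb Ef(\bar x)\ge\mathrm{Val}-2\Lambda$, we obtain $\mathbb E\Gamma_j=O(\Lambda)$.

*The last stretch compensates for $e$.* We have $e=\sum_je_j$, where $e_j$ is the centered sum of $\pi_j(q_t)-a^*(q_t)_S$ over block $j$. Apply Lemma 3.5 conditionally on the earlier blocks, with $\Gamma=\Gamma_j$. By concavity,

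$$\mathbb EV(e/\bar\theta)\ge\frac1T\sum_j\mathbb EV(Te_j/\bar\theta)\ge L-o(\Lambda).$$

The cap in Step 4 costs at most $\mathbb E\|e/\bar\theta\|_B^2=o(\Lambda)$.

*Adding up.* The final spend is $z+u$, where $u$ is the centered spend in Step 4 and

$$z=\theta(\bar x+Y)+\bar\theta(x_{T+1}+e/\bar\theta)+(\sqrt\theta-\theta)Y.$$

Since $\sqrt\theta-\theta\le\bar\theta$, concavity gives

$$\mathbb Ef(z)\ge\theta\,\mathrm{Val}+\bar\theta L-2\bar\theta\Lambda-o(\Lambda)\ge\mathrm{Val}-2\bar\theta\Lambda-o(\Lambda).$$

The vector $z$ is the spend before Step 4 plus $\bar\theta x_{T+1}$. So $z\ge0$ and $\mathbb Ez\in\mathcal X$, which gives $\mathbb Ef(z)\le L$. By (5), $\mathbb E\|u\|_B^2\le2\bar\theta L/k$. Applying (7) conditionally shows that $u$ costs at most $2\sqrt{\bar\theta}\,\Lambda+o(\Lambda)$. Finally, $2\bar\theta+2\sqrt{\bar\theta}\le7/\sqrt T$. ∎

*Proof of Theorem 2.1.* Run Algorithm 1 with the amplifying plan. The right side of (4) is an $O(1)$-Lipschitz function of $\Delta_1,\dots,\Delta_T$. By Lemma 3.2 we may replace these vectors by independent Gaussians at a cost of $o(\Lambda)$. Lemmas 3.1 and 3.4 then give

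$$\mathrm{Val}\ge\mathbb E\,\mathrm{OPT}-\big(\rho_T/\sqrt{2\pi}+o(1)\big)\Lambda\ge L-O(\Lambda).$$

Lemma 3.6 now bounds the regret by $(\rho_T/\sqrt{2\pi}+7/\sqrt T+o(1))\Lambda$. By Lemma 3.4, $\Lambda\le(1+o(1))\,\mathbb E\,\mathrm{OPT}/\sqrt k$. Choose $T$ large in terms of $\varepsilon$, and then choose $k_0$.

The algorithm solves $T+2$ linear programs, whose variables are the probabilities of showing advertiser $i$ on query $q$. A set of at most $d_q$ advertisers with these marginals can be drawn by systematic sampling. So the running time is polynomial in $n$, $m$ and the size of $D$. ∎

## 4. GAUSSIAN GAMES

We now identify the worst case loss with that of a Gaussian problem. A *$d$-slot game* consists of three things.

1. Budgets $B\in\mathbb R^n_{>0}$.
2. Finitely many *flexible* queries $q$, each with at most $d$ slots and a weight $\mu_q>0$. They define $\mathcal X=\sum_q\mu_q\,\mathrm{conv}A_q$, and hence $V$.
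3. Finitely many *bulk* vectors $a_\ell\ge0$, each with at most $d$ nonzero entries and a weight $\nu_\ell>0$. We require that $w=\sum_\ell\nu_\ell a_\ell$ is nonzero and that $a_\ell\le w$ for all $\ell$.

The game has covariance $\Sigma=\sum_\ell\nu_\ell a_\ell a_\ell^\top$. Note that $\sqrt{\Sigma_{ii}}\le w_i$. Let $\Delta_1,\dots,\Delta_T$ be independent $\mathcal N(0,\Sigma/T)$ vectors. For $\kappa\in\mathbb R^T_{>0}$ define

$$\mathrm{Off}(\kappa)=\mathbb EV\Big(\sum_j\kappa_j\Delta_j\Big),\qquad \mathrm{On}(\kappa)=\sup\mathbb Ef\Big(\bar x+\sum_j\kappa_j\Delta_j\Big).$$

The supremum is over strategies that choose $x_j\in\mathcal X$ after seeing $\Delta_1,\dots,\Delta_j$. So a strategy sees one block more than a plan does. Put

$$\mathrm{Loss}(\kappa)=\frac{\mathrm{Off}(\kappa)-\mathrm{On}(\kappa)}{\|w\|_1},$$

and let $c_{d,T}$ be the supremum of $\mathrm{Loss}(\mathbf 1)$ over $d$-slot games.

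For $v\ge0$ define

$$\kappa^v_j=\frac{1+v}{\sqrt{(1+vj/T)(1+v(j-1)/T)}},\qquad \kappa^v(t)=\frac{1+v}{1+vt}.$$

Then $\kappa^0=\mathbf 1$, and a telescoping sum gives $\frac1T\sum_j(\kappa_j^v)^2=1+v$.

**Lemma 4.1.** *For every $d$-slot game and every $T$,*

$$\liminf\sqrt k\,(1-\mathrm{CR}^{\rm kn}_d)\ge\mathrm{Loss}(\mathbf 1),\qquad\text{and}\qquad u_d\ge\mathrm{Loss}(\kappa^v)\ \text{ for every }v>0.$$

*Proof.* Here the game is fixed while $k$ and $m/k$ grow. Rescale the flexible bids and weights, keeping $\mathcal X$ the same, so that $b_{iq}\le B_i$. Take budgets $B+\sqrt k\,w$. Let $D_0$ produce the following queries.

- With probability $k\nu_\ell/m$, a query with bids $a_\ell/\sqrt k$ and $d$ slots.
- With probability $k\mu_q/m$, the flexible query $q$ with its bids divided by $k$.
- Otherwise, a query with no bids.

Every bid is at most $1/k$ times the corresponding budget. For $v=0$ let $D=D_0$. For $v>0$ draw $D$ from the Dirichlet distribution with parameters $(m/v)D_0$. A guarantee that holds for every $D$ also holds on average over this draw.

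It never hurts to show a bulk query to all its bidders. The revenue is then $\sqrt k\|w\|_1+f(X+Y)$. Here $X$ is the flexible spend, $Y$ is the bulk spend minus $\sqrt k\,w$, and $f$ uses the game's budgets $B$.

Split the queries into $T$ blocks of nearly equal length. In each block, the number of copies of $q$ divided by $k$ tends in mean to $\mu_q/T$. So the flexible spend in block $j$ is within $o(1)$, in mean, of $x_j/T$ for some $x_j\in\mathcal X$ determined by the end of that block. Conversely, an integral offline assignment can realize any $X\in\mathcal X$ to within $o(1)$.

Let $F_j$ be the expectation of $Y$ given the first $j$ blocks, so $F_0=0$ and $F_T=Y$. We claim that the conditional law of $F_j-F_{j-1}$, given the earlier blocks, tends to the law of $\kappa_j^v\Delta_j$. The convergence is in expected Wasserstein-1 distance.

For $v=0$ this is the multinomial central limit theorem. For $v>0$ the posterior is again Dirichlet, and the formula for its mean gives

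$$F_j-F_{j-1}=\Big(\frac{1+v}{1+vj/T}+o(1)\Big)\sum_\ell a_\ell\frac{\hat N_\ell}{\sqrt k}.$$

Here $\hat N_\ell$ is the count of bulk type $\ell$ in block $j$ minus its conditional mean. Before block $j$, the posterior parameter of type $\ell$ is $(1+o(1))\,k\nu_\ell\,(1/v+(j-1)/T)$ in probability. Write the Dirichlet vector as normalized independent Gamma variables, and use $k/m\to0$. The $\hat N_\ell/\sqrt k$ are then asymptotically independent normals with variances

$$\frac{\nu_\ell}T+\frac{\nu_\ell}{T^2(1/v+(j-1)/T)}=\frac{\nu_\ell}T\cdot\frac{1+vj/T}{1+v(j-1)/T}.$$

The first term comes from sampling and the second from the posterior. Second moments are bounded, so the claim follows.

The claim gives $\mathbb E\,\mathrm{OPT}\ge\sqrt k\|w\|_1+\mathrm{Off}(\kappa^v)-o(1)$. For the algorithm, set $J_T=f$ and

$$J_{j-1}(z)=\mathbb E\max_{x\in\mathcal X}J_j(z+\kappa^v_j\Delta_j+x/T).$$

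These functions are 1-Lipschitz, and $J_0(0)=\mathrm{On}(\kappa^v)$. By the claim, $\mathbb EJ_j(F_j+\frac1T\sum_{l\le j}x_l)$ increases by at most $o(1)$ from each $j$ to the next. Hence $\mathbb E\,\mathrm{ALG}\le\sqrt k\|w\|_1+\mathrm{On}(\kappa^v)+o(1)$. Since $\mathrm{OPT}\le\sqrt k\|w\|_1+\|B\|_1$, the lemma follows. ∎

**Lemma 4.2.** *For every $T$, $\ \limsup\sqrt k\,(1-\mathrm{CR}^{\rm kn}_d)\le c_{d,T}+9/\sqrt T$.*

*Proof.* Take any instance, with the notation of Section 3. If $S$ is empty, apply Lemma 3.6 to the constant plan $x_j=C$, which has value $L$.

Otherwise, form a game with the instance's $B$ and $\mathcal X$. Put $k'=(1-\eta)k$. For each nonzero value $a$ of $a^*(q)_S$, include the bulk vector $\sqrt{k'}\,a$ with weight $m\Pr[a^*(q)_S=a]/k'$. Then $w=C_S/\sqrt{k'}$. The condition $\sqrt{k'}\,a\le w$ holds because $a_i\le B_i/k\le C_i/k'$ on $S$. Also $\|w\|_1\le(1+o(1))\Lambda$.

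The game's covariance is $\Sigma'=\Sigma+C_SC_S^\top/m$. The added term is the covariance of a Gaussian with expected $\ell_1$ norm at most $L/\sqrt m$. This is $o(\Lambda)$, because $m/k\to\infty$. So Lemma 3.4 gives $\mathbb E\,\mathrm{OPT}\le\mathrm{Off}(\mathbf 1)+o(\Lambda)$.

By Lemma 3.2, a plan can use its coins to turn the recorded $\Delta_j$ into independent vectors $\tilde\Delta_j\sim\mathcal N(0,\Sigma'/T)$, each at expected distance $o(\Lambda)$. Let the plan draw one more such vector $\tilde\Delta_0$. It then feeds $\tilde\Delta_0,\dots,\tilde\Delta_{T-1}$ to an optimal strategy for the game. Its value is at least

$$\mathrm{On}(\mathbf 1)-\mathbb E\|\tilde\Delta_T-\tilde\Delta_0\|_1-o(\Lambda)\ge\mathrm{On}(\mathbf 1)-2\Lambda/\sqrt T-o(\Lambda).$$

The constant strategy $C$ shows that $\mathrm{On}(\mathbf 1)\ge L-O(\Lambda)$. So Lemma 3.6 applies, and the regret is at most $(c_{d,T}+9/\sqrt T+o(1))\Lambda$. ∎

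**Corollary 4.3.** *The limit $c_d$ exists, and $c_d=\lim_{T\to\infty}c_{d,T}$. It is nondecreasing in $d$ and at most $c^*$.*

*Proof.* Combine Lemmas 4.1 and 4.2 with Theorem 2.1. Raising $d$ only enlarges the class of instances. ∎

## 5. TIGHT EXAMPLES

Fix $v\ge0$ and put $\sigma=\sqrt{1+v}$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Let $\chi$ be one of the two odd increasing functions

$$\chi(z)=\sigma z\qquad\text{or}\qquad\chi(z)=\omega\,(2\Phi(z)-1),$$

where $\omega>0$. For $l=1,\dots,n$ put $z_l=\Phi^{-1}((n-l+\frac12)/n)$ and $\gamma_l=\chi(z_l)$. The $\gamma_l$ decrease, and $\gamma_{n+1-l}=-\gamma_l$.

Consider the game with all budgets equal to $\gamma_1$. Its bulk vectors are the $n$ unit vectors, each of weight 1, so $\Sigma=I$ and $\|w\|_1=n$. Its flexible queries depend on $\chi$.

- **Many slots**, for $\chi(z)=\sigma z$. For each $l<n$ there is a query with $l$ slots and weight $\gamma_l-\gamma_{l+1}$, on which every advertiser bids 1.
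- **One slot**, for $\chi(z)=\omega(2\Phi(z)-1)$. For each pair of advertisers there is a one-slot query of weight $2\omega/n$, on which only those two bid, each bidding 1.

In both cases $\mathcal X-B$ contains every permutation of $\gamma$. Also, for $p\ge0$ with sorted coordinates $p_{(1)}\ge\dots\ge p_{(n)}$,

$$\max_{x\in\mathcal X}p\cdot(x-B)=\sum_l\gamma_l\,p_{(l)}.\tag{9}$$

Let $\xi,\xi'$ be standard normals with correlation $s$, and define $\Psi(s)=\mathbb E[\chi(\xi)\mathbf 1\{\xi'>0\}]$. In the two cases,

$$\Psi(s)=\frac{\sigma s}{\sqrt{2\pi}}\qquad\text{and}\qquad\Psi(s)=\frac\omega\pi\arcsin\frac s{\sqrt2}.$$

The second formula follows by writing $2\Phi(\xi)-1=\mathbb E[\mathrm{sign}(\xi-\xi'')\mid\xi]$ for an independent standard normal $\xi''$, and applying the arcsine law for Gaussian signs.

**Lemma 5.1.** *Let $g>0$ be any continuous function on $[0,1]$ with $\int_0^1g^2=1$, and let $s(t)^2=\int_0^tg^2$. The games above satisfy*

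$$\liminf_{T\to\infty}\ \liminf_{n\to\infty}\ \mathrm{Loss}(\kappa^v)\ \ge\ \frac1{\sqrt{2\pi}}\int_0^1\kappa^v g\;-\int_0^1\Psi(s(t))\,dt\;-\int_0^\infty(\sigma z-\chi(z))^+\phi(z)\,dz.$$

*Proof.* The coordinates of $Y=\sum_j\kappa_j^v\Delta_j$ are independent $\mathcal N(0,\sigma^2)$ variables. We use twice that the empirical quantile function of an i.i.d. normal sample converges in mean, in $L^1$.

*Offline.* Let $\tilde\gamma_l=\mathrm{sign}(z_l)\min(\sigma|z_l|,|\gamma_l|)$. Each pair $(\tilde\gamma_l,-\tilde\gamma_l)$ is a convex combination of $(\gamma_l,-\gamma_l)$ and its reversal. So $\mathcal X-B$ contains every permutation of $\tilde\gamma$. Give $\tilde\gamma_l$ to the advertiser with the $l$-th smallest $Y_i$. The sorted coordinates of $Y$ differ from the values $-\sigma z_l$ by $o(n)$ in expected $\ell_1$ distance. Hence

$$\frac{\|B\|_1-\mathrm{Off}(\kappa^v)}n\le\frac1n\sum_l(\sigma z_l-\tilde\gamma_l)^++o(1).$$

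The right side tends to the last integral in the statement.

*Online.* Define $s_j$ and $g_j$ from this $g$ as in Section 3.1, and let $U=\sum_jg_j\Delta_j$. Consider the price martingale

$$p_{T,i}=\mathbf 1\{U_i<0\},\qquad p_j=\mathbb E[p_T\mid\Delta_1,\dots,\Delta_j].$$

For every strategy,

$$f(\bar x+Y)-\|B\|_1\le p_T\cdot Y+\frac1T\sum_jp_T\cdot(x_j-B).$$

Each $U_i$ is standard normal, and its covariance with $Y_i$ is $\frac1T\sum_j\kappa^v_jg_j$. So

$$\mathbb E[p_T\cdot Y]=-\frac n{\sqrt{2\pi}}\cdot\frac1T\sum_j\kappa_j^vg_j.$$

The choice $x_j$ depends only on $\Delta_1,\dots,\Delta_j$. We may therefore replace $p_T$ by $p_j$ in the $j$-th term and apply (9).

The coordinates of $p_j$ are i.i.d. Coordinate $i$ is a nondecreasing function of the standard normal $-\sum_{l\le j}g_l\Delta_{l,i}/s_j$, whose correlation with $-U_i$ is $s_j$. Consequently $\frac1n\mathbb E\sum_l\gamma_l\,p_{j,(l)}\to\Psi(s_j)$ as $n\to\infty$. This gives

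$$\frac{\|B\|_1-\mathrm{On}(\kappa^v)}n\ge\frac1T\sum_j\Big[\frac{\kappa^v_jg_j}{\sqrt{2\pi}}-\Psi(s_j)\Big]-o(1).$$

Subtract the offline bound and let $T\to\infty$. ∎

*Proof of Theorem 2.2.* By Corollary 4.3, only the lower bounds remain. Take $v=0$ and the function $g$ of Section 3.1.

For many slots, the last integral in Lemma 5.1 vanishes. By (3), the bound is $(\int g-\int s)/\sqrt{2\pi}=c^*$. Each of these games has finitely many slots, so Lemma 4.1 gives $\sup_dc_d\ge c^*$.

For one slot, let $z_0=\Phi^{-1}(0.9)=1.28155\ldots$ and $\omega=z_0/0.8=1.60193\ldots$. On $z>0$ the function $\chi$ is concave, and it crosses the identity exactly at $z_0$. So the last integral equals

$$\phi(z_0)-0.09\,\omega<0.0314.$$

By (2) and (3), $\int g=0.83678\ldots$ and $\int s=0.36301\ldots$. Also

$$\int_0^1s(t)^3\,dt=\int_0^1\frac{u^4\,du}{2(u+\lambda)^2}\le\frac16.$$

The Taylor coefficients of $\arcsin$ are nonnegative. Hence, on $[0,1]$,

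$$\arcsin\frac s{\sqrt2}\le\frac s{\sqrt2}+\Big(\frac\pi4-\frac1{\sqrt2}\Big)s^3.$$

This gives $\int\Psi(s(t))\,dt<0.1376$. Since $\int g/\sqrt{2\pi}>0.3338$, we conclude that

$$c_1\ge0.3338-0.1376-0.0314>0.164.\qquad∎$$

## 6. UNKNOWN DISTRIBUTIONS

We have no formula for $c_d$, so we cannot separate the two models for every $d$ by comparing numbers. Instead we take an arbitrary game and make it harder by hiding the bulk arrival rates. Hiding them multiplies the total noise by $\sigma=\sqrt{1+v}$. It also causes more of the noise to be revealed early, which helps the algorithm. The next lemma bounds that help.

**Lemma 6.1.** *For every $d$ and every $v>0$, with $\sigma=\sqrt{1+v}$,*

$$u_d\ge\sigma c_d-\frac1{\sqrt{2\pi}}\Big(\int_0^1\big((\sigma-\kappa^v(t))^+\big)^2dt\Big)^{1/2}.$$

*Proof.* Fix a $d$-slot game and $T$, and put $\tilde\kappa=\kappa^v/\sigma$. Multiply the game's $B$ and $\mathcal X$ by $\sigma$, keeping the bulk vectors. This gives another $d$-slot game, whose loss at $\kappa^v$ is $\sigma$ times the original game's loss at $\tilde\kappa$. By Lemma 4.1, $u_d\ge\sigma\,\mathrm{Loss}(\tilde\kappa)$.

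Since $\frac1T\sum_j\tilde\kappa_j^2=1$, we have $\mathrm{Off}(\tilde\kappa)=\mathrm{Off}(\mathbf 1)$. We claim that

$$\mathrm{On}(\mathbf 1)\ge\mathrm{On}(\tilde\kappa)-\frac{\|w\|_1}{\sqrt{2\pi}}\Big(\frac1T\sum_j\big((1-\tilde\kappa_j)^+\big)^2\Big)^{1/2}.\tag{10}$$

Let $\Delta_1'',\dots,\Delta_T''$ be fresh independent copies of the noise. Define

$$\Delta_j'=\begin{cases}\Delta_j&\text{if }\tilde\kappa_j\le1,\\ \big(\Delta_j+\sqrt{\tilde\kappa_j^2-1}\,\Delta_j''\big)/\tilde\kappa_j&\text{otherwise.}\end{cases}$$

The $\Delta_j'$ have the same joint law as the $\Delta_j$. Run an optimal strategy for $\tilde\kappa$ on them, and average each of its choices over the $\Delta''$. Because $\mathcal X$ is convex, the averaged choices form a valid strategy. By Jensen's inequality, this strategy satisfies

$$\mathbb Ef\Big(\bar x+\sum_j\min(1,\tilde\kappa_j)\Delta_j\Big)\ge\mathrm{On}(\tilde\kappa).$$

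The remaining noise is $R=\sum_j(1-\tilde\kappa_j)^+\Delta_j$. Adding it costs at most $\sum_i\mathbb ER_i^-$. Since $\sqrt{\Sigma_{ii}}\le w_i$, this proves (10).

Thus

$$u_d\ge\sigma\,\mathrm{Loss}(\mathbf 1)-\frac1{\sqrt{2\pi}}\Big(\frac1T\sum_j\big((\sigma-\kappa^v_j)^+\big)^2\Big)^{1/2}.$$

Take the supremum over games, and let $T\to\infty$ using Corollary 4.3. ∎

*Proof of Theorem 2.3.* As $v\to0$, we have $\sigma=1+v/2+O(v^2)$ and $\sigma-\kappa^v(t)=v(t-\frac12)+O(v^2)$, uniformly in $t$. Since $\int_{1/2}^1(t-\frac12)^2dt=\frac1{24}$, Lemma 6.1 gives

$$u_d\ge c_d+\frac v2\Big(c_d-\frac1{\sqrt{12\pi}}\Big)-O(v^2).$$

Now $1/\sqrt{12\pi}<0.163$, whereas $c_d>0.164$ by Theorem 2.2. A small enough $v$ therefore shows that $u_d>c_d$.

For the second statement, apply Lemma 5.1 to the many-slot game with $v=4$ and $g\equiv1$, so that $s(t)=\sqrt t$. The bound is

$$\frac1{\sqrt{2\pi}}\Big(\frac54\ln5-\frac23\sqrt5\Big)=0.2078\ldots$$

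By Lemma 4.1, $u_d>0.207$ for all sufficiently large $d$. ∎

## 7. CONCLUSION

With large budgets and a known distribution, deciding online costs at most a fraction $\rho\approx0.474$ of the $1/\sqrt{2\pi k}$ that random demand can cost. This fraction is best possible in the limit of many slots. Without the distribution, the optimal loss is strictly larger for every fixed number of slots, although it has the same order.

Three questions remain. The first is the value of $c_1$. Our one-slot example produces uniformly distributed reallocations, whereas the tight example produces Gaussian ones, and we do not know whether one slot can close this gap. The second is the value of $u_d$, and whether it equals the constant for random order. The third is the rate of convergence. We made no attempt to optimize $k_0$, and it would be useful to know how large $k$ must be before amplifying the noise improves on $1-1/\sqrt{2\pi k}$.
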